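\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=32mm]{geometry}
\title{Slices of the positive semidefinite cone that are representable by blocks of smaller size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\sprod}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}

\begin{document}
\maketitle

\begin{abstract}
Averkov classified the second-order cone representable slices of the cone $\cS_+^3$ of positive semidefinite $3\times 3$ matrices, and asked which slices of $\cS_+^k$ can be represented by semidefinite blocks of size $m<k$. We extend his theorem to all sizes. A slice with such a representation has dimension at most $mk-\binom m2$, and the slices attaining this bound are exactly the sums of $k-m+1$ faces isomorphic to $\cS_+^m$ that are arranged in a tree. In particular, the largest second-order cone representable slices of $\cS_+^k$ have dimension $2k-1$. In the other direction, blocks of size $k-1$ suffice for every slice of dimension at most $2k-2$, and this bound is also sharp. Averkov's theorem is the case $k=3$, $m=2$.
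\end{abstract}

\section{Introduction}

The cost of solving a semidefinite program depends strongly on the size of its largest constraint, so one would like to know when a constraint can be traded for several smaller ones with additional variables. Fawzi \cite{Faw19} proved that a general constraint of size $3$ cannot be replaced by constraints of size $2$, that is, by second-order cone constraints. Averkov \cite{Ave19a} obtained the analogous statement for every size (see also \cite{Sau20}), and in \cite{Ave19b} he determined which constraints of size $3$ can be replaced. Scheiderer later found second-order cone representations of all closed convex semialgebraic sets in the plane \cite{Sch21} and of all hyperbolicity cones with Nash-smooth boundary \cite{Sch25}. These results do not say how large a set defined by a reducible constraint can be, or what the largest such sets look like. We answer both questions for all sizes, and we find the dimension up to which every constraint is reducible.

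Let $\cS^k$ be the space of real symmetric $k\times k$ matrices, with $\sprod AB:=\tr(AB)$, and let $\cS_+^k$ be its cone of positive semidefinite (psd) matrices. As in \cite{Ave19b}, a \emph{slice} of a cone $C$ is its intersection with a linear subspace, and a set has a \emph{$C$-lift} if it is a linear image of a slice of $C$. We call a cone \emph{$m$-representable} if it has an $(\cS_+^m)^n$-lift for some $n$. Since $\cS_+^2$ is isomorphic to the three-dimensional Lorentz cone $\cQ$, the $2$-representable cones are the \emph{second-order cone representable (socr)} ones.

The main theorem of \cite{Ave19b} states that the socr slices of $\cS_+^3$ are those of dimension at most $4$ and those of the form $S_B:=\setcond{X\in\cS_+^3}{\sprod XB=0}$ with $B$ non-zero and singular. Problem~1 of \cite{Ave19b} asks for the $m$-representable slices of $\cS_+^k$ for arbitrary $m<k$.

For a subspace $U\subseteq\R^k$, let $\cS(U)$ consist of the matrices in $\cS^k$ whose column space lies in $U$. The cones $\cS_+(U):=\cS(U)\cap\cS_+^k\cong\cS_+^{\dim U}$ are the faces of $\cS_+^k$. Two $m$-dimensional subspaces are \emph{adjacent} if their intersection has dimension $m-1$. A \emph{tree of $m$-spaces} in $\R^k$ is a sequence $U_1,\ldots,U_{k-m+1}$ of $m$-dimensional subspaces that together span $\R^k$, in which every member after the first is adjacent to an earlier one. Finally, put
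\[
d(k,m):=\sum_{i=1}^k\min\{i,m\},\qquad\text{so that}\qquad d(k,m)=mk-\binom m2\quad\text{for } m\le k.
\]

\begin{thm}\label{main}
Let $1\le m<k$ and let $S$ be a slice of $\cS_+^k$.
\begin{itemize}
\item[(a)] If $\dim(S)>d(k,m)$, then $S$ is not $m$-representable.
\item[(b)] If $\dim(S)=d(k,m)$, then $S$ is $m$-representable if and only if
\begin{equation}\label{tree}
S=\cS_+(U_1)+\cdots+\cS_+(U_{k-m+1})
\end{equation}
for a tree of $m$-spaces $U_1,\ldots,U_{k-m+1}$ in $\R^k$. Every cone of this form is a slice of dimension $d(k,m)$.
\item[(c)] If $\dim(S)\le 2k-2$, then $S$ is $(k-1)$-representable.
\end{itemize}
\end{thm}

For $k=3$ and $m=2$, the three parts cover dimension $6$, dimension $5$ and dimensions at most $4$. The cones \eqref{tree} are then $\cS_+(u^\perp)+\cS_+(v^\perp)=S_B$ with $B=uv^\top+vu^\top$ and $u,v$ linearly independent, and these $B$ are the singular indefinite matrices. So this case is the theorem of \cite{Ave19b}.

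Neither threshold in Theorem~\ref{main} can be moved, and the dimension alone is not decisive in the following range.

\begin{cor}\label{sharp}
If $m<k$ and $2m+1\le q\le d(k,m)$, then some $q$-dimensional slices of $\cS_+^k$ are $m$-representable and some are not.
\end{cor}

\begin{table}[htb]
\begin{center}
\begin{tabular}{lll}
\hline
\textbf{dimension of the slice} & \textbf{$m$-representable} & \textbf{source}\\
\hline
more than $d(k,m)$ & never & Theorem~\ref{main}(a)\\
$d(k,m)$ & exactly the cones \eqref{tree} & Theorem~\ref{main}(b)\\
$2m+1,\ldots,d(k,m)$ & some but not all & Corollary~\ref{sharp}\\
at most $2m$, for $m=k-1$ & always & Theorem~\ref{main}(c)\\
\hline
\end{tabular}
\end{center}
\caption{Slices of $\cS_+^k$ and blocks of size $m<k$.}
\end{table}

For second-order cone programming we obtain the following.

\begin{cor}\label{socr}
For $k\ge3$, every socr slice of $\cS_+^k$ has dimension at most $2k-1$. Those of dimension $2k-1$ are the cones \eqref{tree} given by trees of planes, and each of them is a linear image of $\cQ^{k-1}$.
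\end{cor}

For example, up to a congruence $X\mapsto gXg^\top$, the cone $\cS_+^4$ has just two socr slices of dimension $7$. They consist of the tridiagonal psd matrices and of the psd arrow matrices.

Part (a) of Theorem~\ref{main} comes from a stronger inequality, which also constrains slices of lower dimension.

\begin{thm}\label{rank}
If $S$ is an $m$-representable slice of $\cS_+^k$ and $X$ spans an extreme ray of $S$, then
\[
\dim(S)+\rank(X)-1\le d(k,m).
\]
\end{thm}

Equality is possible for every rank $r\le k-m+1$. The psd matrices whose leading block of size $k-m+1$ is diagonal form a cone \eqref{tree}, and its slice $X_{11}=\cdots=X_{rr}$ is an example.

For $m=k-1$ we can also decide the question for generic slices of every dimension. By Bertini's theorem, the hypothesis below holds for generic $B_1,\ldots,B_c$.

\begin{cor}\label{generic}
Let $k\ge2$ and $B_1,\ldots,B_c\in\cS^k$. Suppose that $B_1x,\ldots,B_cx$ are linearly independent at every common zero $x\in\C^k\setminus\{0\}$ of the forms $x^\top B_ix$. Then the slice of $\cS_+^k$ orthogonal to $B_1,\ldots,B_c$ is $(k-1)$-representable if and only if $c\ge k-1$ or the forms have no common zero in $\R^k\setminus\{0\}$.
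\end{cor}

Theorem~\ref{main} has an inhomogeneous version. Call a set \emph{affinely $m$-representable} if it is a linear image of the intersection of some $(\cS_+^m)^n$ with an affine subspace.

\begin{cor}\label{affine}
Let $1\le m<k$, let $A:\R^q\to\cS^k$ be linear with $q\ge1$, and let $B\in\cS^k$. Consider the spectrahedron $K=\setcond{x\in\R^q}{A(x)+B\in\cS_+^k}$.
\begin{itemize}
\item[(a)] If $q\le2k-3$, then $K$ is affinely $(k-1)$-representable.
\item[(b)] If $q\ge d(k,m)$ and $K$ is bounded with non-empty interior, then $K$ is not affinely $m$-representable.
\end{itemize}
\end{cor}

The proof in \cite{Ave19b} rests on the normal form of a single quadratic form, which is not available in higher codimension. Instead, we show that $m$-representability passes to limits of congruent slices, and that some such limit is a homogeneous cone, whose dimension can be counted. The only lower bound on lifts that we import is that of \cite{Ave19a}.

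Several ingredients have precedents. The study of convex cones through limits of their linear images goes back to Benz\'ecri \cite{Ben60}. Our passage to the limit adapts the rescaling of psd factorizations in \cite{BDP15} and the semicontinuity of the psd rank in \cite{FGP15}. The block relations in the proof of Proposition~\ref{count} are modelled on Ishi's matrix realizations of homogeneous cones \cite{Ish15}. The easy direction of Theorem~\ref{main}(b) is the Schur complement argument known for chordal sparsity patterns \cite{AHMR88}. Slices generated by rank-one matrices, such as \eqref{tree}, were studied by Hildebrand \cite{Hil16} and classified by Blekherman, Sinn and Velasco \cite{BSV17}, although we do not use that classification. The number $d(k,m)$ is also the threshold in the theorem of Friedland and Loewy \cite{FL76} on multiple largest eigenvalues. As diagonal matrices show, such multiplicities do not by themselves obstruct a lift.

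We do not classify all slices of intermediate dimension. The following question about the lower threshold also remains.

\begin{prob}
Is it true for all $m<k$ that every slice of $\cS_+^k$ of dimension at most $2m$ is $m$-representable?
\end{prob}

\section{Proofs}

We write $X\succeq Y$ if $X-Y$ is psd, and $\Pi_U$ for the orthogonal projection onto $U$. For a subspace $L\subseteq\cS^k$, put $L_+:=L\cap\cS_+^k$. We call $L$ \emph{strictly feasible} if it contains a positive definite matrix. In that case $L_+$ spans $L$. If $S$ is any slice and $U$ is the column space of a relative interior point of $S$, then the span of $S$ is a strictly feasible subspace of $\cS(U)\cong\cS^{\dim U}$.

We use the following elementary facts without comment. Slices, linear images, linear preimages and finite sums of $m$-representable cones are $m$-representable. A finite sum $\sum_i\cS_+(U_i)$ is closed, and it contains $uu^\top$ if and only if $u\in\bigcup_iU_i$.

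Let $\cH_q$ be the cone of psd Hankel matrices of size $q$. It has dimension $2q-1$ and is isomorphic to the moment cone dual to the univariate sums of squares of degree at most $2q-2$.

\begin{prop}[{\cite{Ave19a}, Corollaries 6 and 15 of the arXiv version}]\label{hankel}
For $m<q$, neither $\cS_+^q$ nor $\cH_q$ is $m$-representable.
\end{prop}

A \emph{degeneration} of $L$ is a strictly feasible subspace that is the limit, in the Grassmannian, of a sequence $g_\nu Lg_\nu^\top$ with invertible matrices $g_\nu$. If a degeneration exists, then $L$ is strictly feasible. Degenerations have the same dimension as $L$, and a degeneration of a degeneration of $L$ is a degeneration of $L$.

\begin{prop}\label{limit}
If $L_+$ is $m$-representable and $M$ is a degeneration of $L$, then $M_+$ is $m$-representable.
\end{prop}

\begin{proof}
Write $L_+=\pi(E_+)$, where $E\subseteq\cS^N$ is a space of block-diagonal matrices with fixed blocks of size at most $m$, and $\pi:E\to\cS^k$ is linear. Choose $N$ as small as possible. Then $E$ contains a positive definite matrix $A_1$, since otherwise we could restrict each block to the column space of that block in a relative interior point of $E_+$.

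We claim that $\pi(A_0)\ne0$ for all $A_0\in E_+\setminus\{0\}$. Suppose $\pi(A_0)=0$, and let $\gamma(A)$ be the restriction of the quadratic form $A\in E$ to $\ker A_0$. In a suitable basis, $\gamma(A)$ is block-diagonal with blocks of size at most $m$ and total size less than $N$. If $\gamma(A)\succeq0$ and $\eps>0$, then $A+\eps A_1+tA_0\succeq0$ for large $t$. Applying $\pi$ and letting $\eps\to0$ gives $\pi(A)\in L_+$. In particular, $\gamma(A)=0$ implies $\pm\pi(A)\succeq0$, and so $\pi(A)=0$. Hence $\pi$ factors through $\gamma$, and $L_+$ is a linear image of $\gamma(E)_+$. This contradicts the choice of $N$.

Now let $L_\nu=g_\nu Lg_\nu^\top\to M$. By the claim, the convex set $\{A\in E_+:\tr(g_\nu\pi(A)g_\nu^\top)\le1\}$ is compact. Let $D_\nu$ maximize the determinant on it. Then $D_\nu$ is positive definite, and we put
\[
E_\nu:=D_\nu^{-1/2}ED_\nu^{-1/2},\qquad \pi_\nu(A):=g_\nu\,\pi(D_\nu^{1/2}AD_\nu^{1/2})\,g_\nu^\top\quad(A\in E_\nu).
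\]
The space $E_\nu$ has the same block structure as $E$ and contains $I$, and $\pi_\nu((E_\nu)_+)=(L_\nu)_+$. If $A\in(E_\nu)_+$ and $\tr\pi_\nu(A)\le1$, then $\det(I+t(A-I))\le1$ for $0\le t\le1$, so differentiating at $t=0$ gives $\tr A\le N$. Thus
\begin{equation}\label{bounded}
\tr A\le N\tr\pi_\nu(A)\qquad\text{for all }A\in(E_\nu)_+.
\end{equation}
For $A\in E_\nu$ of operator norm at most one, we have $I\pm A\succeq0$ and hence $\pi_\nu(I)\pm\pi_\nu(A)\succeq0$. Since $\tr\pi_\nu(I)\le1$, the maps $\pi_\nu$ are uniformly bounded. Extend them by zero on $E_\nu^\perp$ and pass to a subsequence with $E_\nu\to E'$ and $\pi_\nu\to\pi'$.

Both $E'$ and $M$ are strictly feasible. So every element of $E'_+$ is a limit of elements of $(E_\nu)_+$, and every element of $M_+$ is a limit of elements of $(L_\nu)_+$. The first fact gives $\pi'(E'_+)\subseteq M_+$. The second gives the reverse inclusion, because the psd preimages of a convergent sequence are bounded by \eqref{bounded}.
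\end{proof}

Our basic degenerations come from gradings. Suppose that $\tau>0$ acts on a graded finite-dimensional vector space by multiplying the part of degree $j$ by $\tau^j$. As $\tau\to\infty$, the image of a subspace $F$ converges to $\bigoplus_jF_j$, where
\begin{equation}\label{initial}
F_j:=\{\text{degree $j$ components of elements of $F$ with no component of higher degree}\}.
\end{equation}
To see this, take a basis of $F$ adapted to the filtration by degree.

For a subspace $U\subseteq\R^k$, put $g_\tau:=\Pi_U+\tau\Pi_{U^\perp}$ and $L^U:=\lim_{\tau\to\infty}g_\tau Lg_\tau$. By \eqref{initial}, $L^U$ is the direct sum of $L\cap\cS(U)$, of $\Pi_{U^\perp}L\Pi_{U^\perp}$, and of a space of matrices whose diagonal blocks with respect to $U\oplus U^\perp$ vanish. Hence, if $L$ is strictly feasible and $U$ is the column space of a matrix in $L_+$, then $L^U$ is a degeneration of $L$.

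We measure the symmetry of $L$ by the Lie algebra
\[
\fg(L):=\setcond{T\in\R^{k\times k}}{TX+XT^\top\in L\text{ for all }X\in L}.
\]
Note that $\fg(gLg^\top)=g\,\fg(L)g^{-1}$ and that $\Pi_U,\Pi_{U^\perp}\in\fg(L^U)$.

\begin{prop}\label{normal}
Every strictly feasible $L\subseteq\cS^k$ has a degeneration $M$ with $I\in M$ and the following properties.
\begin{itemize}
\item[(i)] There is an orthogonal decomposition $\R^k=V_1\oplus\cdots\oplus V_s$ into non-zero subspaces such that the projections $P_i:=\Pi_{V_i}$ satisfy $P_i\in\fg(M)$ and $P_iMP_i=\R P_i$.
\item[(ii)] $M=\setcond{T+T^\top}{T\in\fg(M)}$.
\end{itemize}
\end{prop}

\begin{proof}
Call a degeneration $M$ of $L$ \emph{terminal} if it maximizes $\dim\fg(M)$. If $g_\nu Mg_\nu^\top\to M'$, then every limit point of $g_\nu\fg(M)g_\nu^{-1}$ is contained in $\fg(M')$. So a degeneration $M'$ of a terminal $M$ is terminal, and this inclusion is then an equality.

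Choose a terminal $M$ containing $I$ and an orthogonal decomposition with $P_1,\ldots,P_s\in\fg(M)$, with $s$ as large as possible. A choice with $s=1$ always exists.

\emph{(i):} The commuting diagonalizable operators $X\mapsto P_iX+XP_i$ preserve $M$. Decomposing $M$ into their joint eigenspaces gives
\begin{equation}\label{blocks}
P_iXP_j+P_jXP_i\in M\qquad\text{for all }X\in M\text{ and all }i,j.
\end{equation}
In particular, $P_i\in P_iMP_i\subseteq M$. If $P_iMP_i\ne\R P_i$, this space contains a psd matrix $X$ whose column space $U$ satisfies $\{0\}\ne U\subsetneq V_i$. The $P_j$ commute with $g_\tau$, so $\fg(M^U)$ contains $P_1,\ldots,P_s$ as well as $\Pi_U$. Moreover, $M^U$ contains $X+\Pi_{U^\perp}$. The matrix $g:=(X+\Pi_{U^\perp})^{-1/2}$ commutes with all these projections. Hence $gM^Ug$ is terminal, contains $I$, and admits a decomposition with $s+1$ summands, a contradiction.

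\emph{(ii):} The right-hand side is contained in $M$ because $I\in M$. Let $Y\in M$ be orthogonal to it, so that $\tr(TY)=0$ for all $T\in\fg(M)$. Let $\lambda$ be the largest eigenvalue of $Y$ and let $U\ne\R^k$ be the column space of $\lambda I-Y\in M_+$. As $M$ is terminal,
\[
\Pi_{U^\perp}\in\fg(M^U)=\lim_{\tau\to\infty}g_\tau\,\fg(M)\,g_\tau^{-1}.
\]
With respect to $U\oplus U^\perp$, conjugation by $g_\tau$ gives the lower left block degree $1$, the diagonal blocks degree $0$ and the upper right block degree $-1$. By \eqref{initial}, $\fg(M)$ therefore contains a matrix
\[
T=\begin{pmatrix}0&*\\0&I\end{pmatrix}.
\]
It satisfies $T(\lambda I-Y)=0$ and $\tr T>0$. Thus $\lambda\tr T=\tr(TY)=0$, and $\lambda=0$. The same argument applies to $-Y$, so $Y=0$.
\end{proof}

\begin{prop}\label{count}
Let $M$ and $V_1,\ldots,V_s$ be as in Proposition~\ref{normal}, and put $k_j:=\dim V_j$. If $M_+$ is $m$-representable, then
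\[
\dim M\le d(k,m)-\sum_{j=1}^s(k_j-1).
\]
\end{prop}

\begin{proof}
\emph{Step 1: relations between the blocks.} For $i\ne j$, put $M_{ij}:=P_iMP_j$ and $G_{ij}:=P_i\,\fg(M)P_j$. Decomposing $\fg(M)$ into joint eigenspaces of the operators $T\mapsto P_iT-TP_i$ shows that $G_{ij}\subseteq\fg(M)$. For distinct $i,j,l$ we have
\begin{align}
&M_{ij}=G_{ij}+G_{ji}^\top,\label{r1}\\
&AB^\top+BA^\top\in\R P_i\qquad(A\in G_{ij},\ B\in M_{ij}),\label{r2}\\
&G_{ij}M_{jl}\subseteq M_{il},\qquad G_{ij}G_{jl}\subseteq G_{il}.\label{r3}
\end{align}
Indeed, \eqref{r1} follows from Proposition~\ref{normal}(ii). For \eqref{r2} and the first part of \eqref{r3}, compute $AX+XA^\top$ with $X=B+B^\top$, which lies in $M$ by \eqref{blocks}. The second part of \eqref{r3} holds because the product equals the commutator.

By \eqref{r2}, every non-zero $A\in G_{ij}$ maps $V_j$ onto $V_i$. So, by \eqref{r3}, the relation ``$i=j$ or $G_{ij}\ne0$'' is transitive. We can therefore number the summands so that, for $i<j$, $G_{ji}\ne0$ implies $G_{ij}\ne0$. Write $i\lhd j$ if $i<j$ and $G_{ij}\ne0$. This is a strict partial order, and by \eqref{r1} we have $M_{ij}=0$ for incomparable $i\neq j$.

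We also have
\begin{equation}\label{r4}
AA^\top\in\R P_i\qquad(i\lhd j,\ A\in M_{ij}).
\end{equation}
To see this, write $A=B+C^\top$ with $B\in G_{ij}$ and $C\in G_{ji}$. By \eqref{r2}, $AA^\top-C^\top C\in\R P_i$. If $C\ne0$, then $G_{ij}$ and $G_{ji}$ are both non-zero, so $k_i=k_j$. In that case $CC^\top\in\R P_j$ implies $C^\top C\in\R P_i$.

\emph{Step 2: there is no chain $i_0\lhd i_1\lhd\cdots\lhd i_m$.} Given such a chain, choose $A_t\in G_{i_{t-1}i_t}$ with $A_tA_t^\top=P_{i_{t-1}}$ for $t=1,\ldots,m$. Put $R_t:=A_{t+1}\cdots A_m$ for $0\le t<m$ and $R_m:=P_{i_m}$. Then $R_tR_t^\top=P_{i_t}$, and $R_tR_u^\top=A_{t+1}\cdots A_u\in G_{i_ti_u}$ for $t<u$. Hence
\[
\Phi(Y):=\sum_{t,u=0}^mY_{tu}R_tR_u^\top
\]
defines a linear map $\Phi:\cS^{m+1}\to M$. It sends psd matrices to psd matrices, as one sees on $Y=cc^\top$. Conversely, fix a unit vector $f\in V_{i_0}$. For $c\in\R^{m+1}$, the vector $y=\sum_tc_tR_tR_0^\top f$ satisfies $R_t^\top y=c_tR_0^\top f$ for all $t$, so $y^\top\Phi(Y)y=c^\top Yc$. Thus $\Phi^{-1}(M_+)=\cS_+^{m+1}$, contradicting Proposition~\ref{hankel}.

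\emph{Step 3: counting.} Fix $j$ and unit vectors $f_i\in V_i$. For $i\lhd j$, the map $A\mapsto A^\top f_i$ embeds $M_{ij}$ into $V_j$, by \eqref{r4}. We claim that the images for distinct incomparable $i,l\lhd j$ are orthogonal. We have $G_{ji}=0$, since otherwise $G_{lj}\ne0$ would give $G_{li}\ne0$. Hence $M_{ij}=G_{ij}$. For $A\in M_{ij}$ and $B\in M_{lj}$, relation \eqref{r3} now gives $AB^\top\in M_{il}=0$, which proves the claim.

By Step~2, a chain in $\{i:i\lhd j\}$ has at most $\min\{j,m\}-1$ elements. Sorting the elements of this set by height partitions it into at most that many antichains. By the claim, each antichain contributes at most $k_j$ to $\sum_{i<j}\dim M_{ij}$. Consequently,
\[
\dim M=s+\sum_{i<j}\dim M_{ij}\le\sum_{j=1}^sk_j\min\{j,m\}-\sum_{j=1}^s(k_j-1).
\]
Split $1,\ldots,k$ into consecutive intervals of lengths $k_1,\ldots,k_s$. Every number in the $j$-th interval is at least $j$, so $\sum_jk_j\min\{j,m\}\le d(k,m)$.
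\end{proof}

\begin{proof}[Proof of Theorem~\ref{rank}]
Since $d(k,m)$ increases with $k$, we may assume that the span $L$ of $S$ is strictly feasible. Let $U$ be the column space of $X$ and $r:=\dim U$. As $X$ is extreme, $L\cap\cS(U)=\R X$. So $L^U$ has the following property: the restrictions of its quadratic forms to some $r$-dimensional subspace $W\subseteq\R^k$ span a space of dimension at most one. This property is invariant under congruence. It also passes to limits, because the Grassmannian of $r$-dimensional subspaces is compact.

Apply Proposition~\ref{normal} to $L^U$. The resulting space $M$ has the same property, for some $W$. The restrictions of $P_1,\ldots,P_s\in M$ to $W$ are then multiples of the restriction of $I=\sum_jP_j$. Hence some $P_j$ is positive definite on $W$, and $k_j\ge r$. Propositions~\ref{limit} and~\ref{count} give $\dim(S)=\dim M\le d(k,m)-(r-1)$.
\end{proof}

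Two more propositions are needed for Theorem~\ref{main}. The first limits the rank-one matrices in a representable slice, and the second produces lifts.

\begin{prop}\label{manifold}
Let $L_+$ be $m$-representable, and let $\Gamma\subseteq\R^k$ be a connected real analytic submanifold with $vv^\top\in L$ for all $v\in\Gamma$. Then the span of $\Gamma$ has dimension at most $m$.
\end{prop}

\begin{proof}
Let $W$ be the span of $\Gamma$ and $q:=\dim W\ge1$. Replacing $L$ by $L\cap\cS(W)$, we may assume that the ambient space is $W=\R^q$. By the identity theorem, the image of an analytic chart $\R^{\dim\Gamma}\to\Gamma$ spans $\R^q$. Polynomial interpolation in the chart yields an analytic curve $v:\R\to\Gamma$ that spans $\R^q$. Its coordinates are linearly independent analytic functions, so their Wronskian is non-zero at some point, say $t=0$. After a change of basis,
\[
v(t)=u(t)+O(t^q),\qquad u(t):=(1,t,\ldots,t^{q-1})^\top.
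\]
For $g_\nu:=\Diag(1,\nu,\ldots,\nu^{q-1})$ we get $g_\nu v(t/\nu)\to u(t)$ as $\nu\to\infty$. So a limit point $M$ of $g_\nu Lg_\nu^\top$ contains all $u(t)u(t)^\top$, and hence all Hankel matrices. In particular, $M$ is strictly feasible and $\cH_q$ is a slice of $M_+$. Propositions~\ref{hankel} and~\ref{limit} give $q\le m$.
\end{proof}

\begin{prop}\label{cover}
Let $k\ge2$, and let $L\subseteq\cS^k$ be a subspace such that $L_+$ is not $(k-1)$-representable. Then $\dim L\ge2k-1$, and there are linearly independent $v,a\in\R^k$ with $vv^\top\in L$ and $va^\top+av^\top\in L$.
\end{prop}

\begin{proof}
No finite sum $F$ of proper faces of $\cS_+^k$ contains $L_+$, since otherwise $L_+=L\cap F$ would be $(k-1)$-representable. In particular, $L$ is strictly feasible, so the set $\Omega$ of its positive definite elements is dense in $L_+$. The cones $F$ are closed, and their family is closed under addition. Therefore the sets $\Omega\setminus F$ have the finite intersection property and belong to an ultrafilter $\cU$ on $\Omega$. (It plays the role of the points over real closed fields in \cite{Sch21}.)

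All limits below are taken along $\cU$, so every bounded function of $X\in\Omega$ has a limit. We write $f\ll g$ if, for every $\eps>0$, the inequality $|f|\le\eps|g|$ holds on a member of $\cU$. We start with an observation.
\begin{itemize}
\item[$(*)$] Fix an orthonormal basis, a principal $2\times2$ block, and a cone $R\subseteq\cS_+^2$ generated by finitely many matrices $c_lc_l^\top$. Then the set of $X\in\Omega$ whose block lies in $R$ does not belong to $\cU$.
\end{itemize}
Indeed, assume that the block is the leading one and equals $Y=\sum_l\lambda_lc_lc_l^\top$ with $\lambda_l\ge0$. Taking the Schur complement, we can write
\[
X=\begin{pmatrix}I\\C\end{pmatrix}Y\begin{pmatrix}I\\C\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&Y'\end{pmatrix}\qquad\text{with }Y'\succeq0.
\]
So $X$ lies in the fixed sum of proper faces $\sum_l\cS_+(\R c_l\times\R^{k-2})$, and $(*)$ follows.

We now construct an orthonormal basis $e_1,\ldots,e_k$. Given $e_1,\ldots,e_{i-1}$, let $\Pi$ be the projection onto their orthogonal complement and put $\tau_i:=\tr(\Pi X\Pi)>0$. The limit of $\Pi X\Pi/\tau_i$ is psd and has trace one. Every positive definite $2\times2$ matrix is an interior point of some cone $R$ as in $(*)$, so this limit must have rank one. We write it as $e_ie_i^\top$.

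In this basis, $X_{ii}/\tau_i\to1$ and $X_{i,i+1}\ll X_{ii}$. We claim that also $X_{i+1,i+1}\ll X_{i,i+1}$. Abbreviate $(x,y,z):=(X_{ii},X_{i,i+1},X_{i+1,i+1})$. If the claim fails, there is a constant $\gamma>0$ such that $|y|\le\gamma z$ on a member of $\cU$. Since $y\ll x$, we may assume that $\gamma|y|\le x$ there as well. The identity
\[
\begin{pmatrix}x&y\\y&z\end{pmatrix}=\frac{|y|}{\gamma}\begin{pmatrix}\gamma^2&\pm\gamma\\\pm\gamma&1\end{pmatrix}+\Diag\Bigl(x-\gamma|y|,\ z-\frac{|y|}\gamma\Bigr),
\]
with the sign of $y$, then contradicts $(*)$. We have shown that
\[
X_{11}\gg X_{12}\gg X_{22}\gg X_{23}\gg\cdots\gg X_{k-1,k}\gg X_{kk}>0.
\]
These $2k-1$ linear functionals on $L$ are linearly independent: divide a non-trivial relation by the first functional occurring in it and take the limit. Hence $\dim L\ge2k-1$.

Finally, $e_1e_1^\top=\lim X/\tau_1\in L$. So $X':=X-X_{11}e_1e_1^\top$ is a non-zero element of $L$. For $j,l\ge2$ we have $|X'_{jl}|\le\tau_2\ll X_{12}=X'_{12}$. Thus $\lim X'/\|X'\|\in L$ has the form $e_1a^\top+ae_1^\top$ with $0\ne a\perp e_1$.
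\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from Theorem~\ref{rank}, and part (c) from Proposition~\ref{cover} applied to the span of $S$. We prove both directions of (b) by induction on $k\ge m$. The case $k=m$ is trivial, with $S=\cS_+^m$ and the tree $U_1=\R^m$. Let $k>m$.

\emph{Sufficiency.} A cone \eqref{tree} is a linear image of $(\cS_+^m)^p$, where $p=k-m+1$. We show that it equals $L_+$ for $L:=\sum_i\cS(U_i)$, and that $\dim L=d(k,m)$. Each of $U_2,\ldots,U_p$ raises the dimension of the span of its predecessors by at most one, and hence by exactly one. After a congruence, $U_1,\ldots,U_{p-1}$ is therefore a tree in $\R^{k-1}$, and $U_p$ is spanned by the last unit vector $e_k$ and a hyperplane of some $U_j$ with $j<p$. With $L':=\sum_{i<p}\cS(U_i)$ we get
\[
L=L'\oplus\setcond{ae_k^\top+e_ka^\top}{a\in U_p},
\]
so $\dim L=d(k-1,m)+m=d(k,m)$. The last column $x$ of any $X\in L_+$ lies in $U_p$. If $X_{kk}=0$, then $X\in L'_+$. Otherwise $X-xx^\top/X_{kk}\in L'_+$. Hence $L_+=L'_+ +\cS_+(U_p)$, and the induction hypothesis applies to $L'_+$.

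\emph{Necessity.} Let $S$ be $m$-representable of dimension $d(k,m)$, with span $L$. Since $d(k-1,m)<d(k,m)$, Theorem~\ref{rank} shows that $L$ is strictly feasible. It also shows that all extreme rays of $S$ have rank one. So $S$ is generated by the matrices $uu^\top$ with $u$ in the real algebraic set
\[
Z:=\setcond{u\in\R^k}{uu^\top\in L}.
\]
For $v\in Z\setminus\{0\}$, write $\Pi:=\Pi_{v^\perp}$ and
\[
T_v:=\setcond{a\in\R^k}{va^\top+av^\top\in L},\qquad \overline L:=\Pi L\Pi\subseteq\cS(v^\perp).
\]
The kernel of $X\mapsto\Pi X\Pi$ on $L$ is isomorphic to $T_v$, so $\dim\overline L=d(k,m)-\dim T_v$. The space $\overline L$ is strictly feasible in $\cS(v^\perp)$. The cone $\overline L_+$ is a slice of $(L^{\R v})_+$, and so it is $m$-representable by Proposition~\ref{limit}. Theorem~\ref{rank} gives $\dim\overline L\le d(k-1,m)$, that is,
\begin{equation}\label{tangent}
\dim T_v\ge m.
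\end{equation}

\emph{Step 1: if a neighbourhood of $v$ in $Z$ lies in a subspace $W$ with $\dim W\le m$, then $T_v=W$ and $\dim W=m$.} Let $y\perp W$. There is a constant $\gamma$ with
\[
|\sprod yu\sprod uv|\le\gamma\|\Pi u\|^2\qquad\text{for all }u\in Z.
\]
Indeed, it suffices to consider unit vectors $u$. Near $\pm v/\|v\|$ the left-hand side vanishes, and elsewhere $\|\Pi u\|$ is bounded away from zero. Summing over rank-one matrices, we obtain
\[
|y^\top Xv|\le\gamma\tr(\Pi X\Pi)\qquad\text{for all }X\in S.
\]
For $a\in T_v$, choose $D\in L$ with $D\succeq aa^\top$. The matrix
\[
X=vv^\top+\eps(va^\top+av^\top)+\eps^2D\succeq(v+\eps a)(v+\eps a)^\top
\]
lies in $S$. It satisfies $y^\top Xv=\eps\sprod ya\|v\|^2+O(\eps^2)$ and $\tr(\Pi X\Pi)=O(\eps^2)$. Letting $\eps\to0$ gives $\sprod ya=0$. Thus $T_v\subseteq W$, and \eqref{tangent} completes the step.

\emph{Step 2: $Z$ is a finite union of $m$-dimensional subspaces.} The semialgebraic set $Z\setminus\{0\}$ is a finite disjoint union of connected analytic submanifolds $\Gamma_\alpha$ \cite[Proposition~2.9.10]{BCR98}. These are locally closed, so their boundaries relative to $Z\setminus\{0\}$ are nowhere dense. Hence the union of their relative interiors $\Gamma_\alpha^\circ$ is dense in $Z$.

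If $\Gamma_\alpha^\circ\ne\emptyset$, it has the same span $W_\alpha$ as $\Gamma_\alpha$, by the identity theorem, and $\dim W_\alpha\le m$ by Proposition~\ref{manifold}. Step~1 gives $\dim W_\alpha=m$ and $T_v=W_\alpha$ for all $v\in\Gamma_\alpha^\circ$. It follows that $\cS(W_\alpha)\subseteq L$, so $W_\alpha\subseteq Z$. By density,
\[
Z=U_1\cup\cdots\cup U_p,\qquad S=\cS_+(U_1)+\cdots+\cS_+(U_p)
\]
for distinct $m$-dimensional subspaces $U_i$. They span $\R^k$ because $L$ is strictly feasible. In particular, $p\ge2$.

\emph{Step 3: $p=k-m+1$.} Choose $v\in U_1$ outside every subspace $U_i+U_j$ that does not contain $U_1$, where $i=j$ is allowed. Then $v\notin U_i$ for $i\ge2$. By Step~1, $\dim\overline L=d(k-1,m)$. The induction hypothesis provides a tree $W_1,\ldots,W_{k-m}$ of $m$-spaces in $v^\perp$ with $\overline L_+=\sum_t\cS_+(W_t)$.

If $X\in L$ is positive definite on $v^\perp$, then $X+\lambda vv^\top\in S$ for large $\lambda$. So the closed cone $\Pi S\Pi=\sum_i\cS_+(\Pi U_i)$ is dense in $\overline L_+$ and hence equal to it. Comparing rank-one matrices gives $\bigcup_i\Pi U_i=\bigcup_tW_t$. Since $\dim\Pi U_i=m$ for $i\ge2$ and $\dim\Pi U_1=m-1$, we obtain
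\begin{equation}\label{projected}
\{\Pi U_2,\ldots,\Pi U_p\}=\{W_1,\ldots,W_{k-m}\},\qquad \Pi U_1\subseteq\Pi U_l\ \text{ for some }l\ge2.
\end{equation}

Suppose that $\Pi U_i=\Pi U_j$ for distinct $i,j\ge2$. Then $W:=U_i+U_j$ has dimension $m+1$ and contains $v$. By the sufficiency part, $\cS_+(U_i)+\cS_+(U_j)$ is a slice of $\cS_+(W)$ of codimension one. It does not contain $vv^\top$, so $\cS(W)\subseteq L$ and $W\subseteq Z$, contrary to Step~2. Therefore $p-1=k-m$.

\emph{Step 4: the adjacency graph of $U_1,\ldots,U_p$ is connected.} By \eqref{projected}, $U_1\subseteq U_l+\R v$, so $U_1$ is adjacent to $U_l$. The adjacency graph of the $W_t$ is connected. It thus suffices to show the following for $i,j\ge2$: if $\Pi U_i$ and $\Pi U_j$ are adjacent but $U_i$ and $U_j$ are not, then $U_1$ is adjacent to both $U_i$ and $U_j$.

In this situation $W:=U_i+U_j$ satisfies $\dim W\ge m+2$ and $\dim\Pi W=m+1$. Hence $\dim W=m+2$ and $v\in W$, and the choice of $v$ gives $U_1\subseteq W$. Let $A,B:W\to\R^2$ be linear maps with kernels $U_i$ and $U_j$. In a basis of $W$ adapted to $U_i$ and $U_j$, one sees that
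\[
\varphi:\cS(W)\to\R^{2\times2},\qquad\varphi(X):=AXB^\top,
\]
is surjective with kernel $\cS(U_i)+\cS(U_j)\subseteq L$. The space $L\cap\cS(W)$ is strictly feasible in $\cS(W)$. By Theorem~\ref{rank}, its dimension is at most $d(m+2,m)=\dim\cS(W)-3$. So its image under $\varphi$ has dimension at most one.

The non-zero matrices $\varphi(uu^\top)=(Au)(Bu)^\top$ with $u\in U_1\setminus(U_i\cup U_j)$ are therefore proportional. These $u$ are dense in $U_1$, so $A(U_1)$ and $B(U_1)$ are lines. This means that $U_1$ is adjacent to $U_i$ and to $U_j$.

By Step~4, the spaces $U_i$ can be ordered so that each one after the first is adjacent to an earlier one. By Steps~2 and~3, they then form a tree of $m$-spaces and \eqref{tree} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Any $q$-dimensional strictly feasible subspace of the span of a cone \eqref{tree} gives an $m$-representable slice of dimension $q$. For the other kind, embed $\cH_{m+1}$ in $\cS_+^k$ as the leading block. This is a slice of dimension $2m+1$. For $q>2m+1$, take the slice given by a $q$-dimensional subspace containing $\cH_{m+1}$ and $I$. By Proposition~\ref{hankel}, none of these slices is $m$-representable.
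\end{proof}

\begin{proof}[Proof of Corollary~\ref{socr}]
Apply parts (a) and (b) of Theorem~\ref{main} with $m=2$, using $d(k,2)=2k-1$ and $\cS_+^2\cong\cQ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{generic}]
If the slice is not $(k-1)$-representable, take $v$ and $a$ from Proposition~\ref{cover}. Then $v$ is a real common zero, and the linearly independent vectors $B_1v,\ldots,B_cv$ are orthogonal to both $v$ and $a$. So $c\le k-2$.

Conversely, let $c\le k-2$ and suppose that there is a non-zero real common zero. The forms define a smooth complex projective complete intersection of dimension $k-1-c\ge1$. Such a variety is connected, hence irreducible, and the forms generate its homogeneous ideal \cite[Exercises~II.8.4 and~III.5.5]{Har77}. So it lies in no hyperplane, and its affine cone meets every linear hyperplane in complex dimension less than $k-c$. A connected component $\Gamma$ of the set of non-zero real common zeros is an analytic manifold of dimension $k-c$. Therefore $\Gamma$ spans $\R^k$, and by Proposition~\ref{manifold} the slice is not $(k-1)$-representable.
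\end{proof}

\begin{proof}[Proof of Corollary~\ref{affine}]
Put $C:=\setcond{(x,t)\in\R^q\times\R}{A(x)+tB\succeq0}$. This cone is the linear preimage of a slice $S$ of dimension at most $q+1$, and $K$ is its section $t=1$. So (a) follows from Theorem~\ref{main}(c).

For (b), let $(x,t)\in C$ with $t\le0$. For every $x'\in K$ we have $A(x-tx')\succeq0$, and boundedness gives $x=tx'$. As $K$ has more than one point, $(x,t)=0$. Hence $C$ is the cone generated by $K\times\{1\}$, it is isomorphic to $S$, and $\dim(S)=q+1>d(k,m)$. Suppose that $K=\pi\bigl((Y_0+E)\cap(\cS_+^m)^n\bigr)$ for a linear map $\pi$ and a linear space $E$. Since $K$ has no non-zero recession direction,
\[
C=\setcond{(\pi(Y),t)}{t\ge0,\ Y\in(tY_0+E)\cap(\cS_+^m)^n}.
\]
So $S$ would be $m$-representable, contradicting Theorem~\ref{main}(a).
\end{proof}

\end{document}
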